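# CONVERGENCE OF ANALYTIC GRADIENT-LIKE SYSTEMS UNDER THE ANGLE CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a system $u'=G(u)$ in $\mathbb R^n$ with a $C^1$ strict Lyapunov function $F$. We prove that a global solution has finite length and converges as soon as, near one of its ω-limit points, $G$ is real analytic and satisfies the angle condition with $-\nabla F$. Neither a Kurdyka-Łojasiewicz inequality nor a comparability condition is assumed.

We also prove a converse Lyapunov theorem for continuous vector fields on bounded open sets that are definable in a polynomially bounded o-minimal structure. On the complement of the equilibria, three properties are equivalent: small relative errors create no periodic solution; solutions with small relative errors have uniformly bounded length; the angle condition holds for a bounded definable $C^1$ function whose gradient has norm at least one. A similar equivalence holds in discrete time.

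**Keywords:** gradient-like systems, angle condition, converse Lyapunov theorem, o-minimal structures.

## 1. Introduction

This paper concerns the convergence of global solutions of
$$u'(t)=G(u(t)),\qquad t\ge0, \tag{1}$$
where $G$ is a continuous vector field on an open set $\Omega\subset\mathbb R^n$. A function $F\in C^1(\Omega)$ is a *strict Lyapunov function* if $(F\circ u)'\le0$ along every solution, with equality at a time $t_0$ only when $u$ is constant from $t_0$ on. We write $\omega[u]$ for the set of accumulation points of $u(t)$ in $\Omega$ as $t\to\infty$.

The model case is $G=-\nabla F$. If $F$ is analytic, bounded solutions converge by the gradient inequality of Łojasiewicz [17], which Kurdyka [12] extended to o-minimal structures. If $F$ is only $C^\infty$, they need not converge, as shown by Palis and de Melo [20].

For general $G$, convergence has been obtained from two hypotheses: an angle condition between $G$ and $-\nabla F$, and a Kurdyka-Łojasiewicz inequality for $F$. We refer to Absil et al. [1], Lageman [15], Chill et al. [6], Bárta et al. [3], and Merlet and Nguyen [18], and to [1,2] for discrete time. Tran and Nguyen [22], following Huang [11], relax the first hypothesis by time-dependent error terms and keep the second. In all these works the gradient inequality must be verified for the Lyapunov function, which is an auxiliary object. The object that is given, and is often analytic, is $G$.

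Our goal is to show that for analytic $G$ the second hypothesis is unnecessary, and that the first is exactly what robust convergence requires. We prove the following.

* If $F$ is any $C^1$ strict Lyapunov function, and if $G$ is analytic and the angle condition holds near one point of $\omega[u]$, then $u$ has finite length and converges (Theorem 11).
* Let $\Omega$ be bounded and let $G$ be continuous and definable in a polynomially bounded o-minimal structure, for instance polynomial on a ball. Then exactly one of two things happens on $\{G\ne0\}$. Either arbitrarily small relative errors produce periodic solutions, or the angle condition holds for a bounded *definable* $C^1$ function $V$ with $\|\nabla V\|\ge1$, and all solutions there have uniformly bounded length (Theorem 10).
* A bounded definable relation has either cycles with arbitrarily small relative errors, or a bounded definable Lyapunov function controlling the length of its orbits (Theorem 9).

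Thus, in this class and away from the equilibria, whenever convergence survives small relative errors, it can be proved with a definable Lyapunov function.

The link between the absence of closed curves and the existence of *smooth* Lyapunov functions is classical for cone fields; see Hawking [10], Fathi and Siconolfi [9], and Bernard and Suhr [4]. That theory gives no bound on lengths near equilibria, and the example of [20] shows that it cannot. Certificates for robust reachability are known for errors of fixed absolute size [5,21], where only one scale matters. Definable Lyapunov functions for certain planar singularities are studied in [23]. To our knowledge, the three statements above are new.

They rest on Theorem 8: up to arbitrarily small relative errors, the transitive closure of a bounded definable relation is definable. This may be seen as a directed analogue of the approximation of the inner distance by Kurdyka and Orro [13]. The proof is an induction from strata to their frontiers, in the spirit of Lipschitz stratifications [19], combined with a pumping argument of the kind used for finite automata. It uses no gradient inequality.

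Section 2 contains the definitions and the quoted results. Section 3 contains four lemmas, followed by the theorems.

## 2. Notations and hypotheses

**Definition 1.** *$G$ and $-\nabla F$ satisfy the angle condition on a set if there is $\alpha>0$ such that, on this set,*
$$\langle G,-\nabla F\rangle\ge\alpha\|G\|\,\|\nabla F\|. \tag{2}$$

**Definition 2.** *A set or a map is definable if it is definable, with parameters, in a fixed polynomially bounded o-minimal expansion of the real field.*

The reader may take "definable" to mean semialgebraic, or to mean globally subanalytic. With the second choice, a map that is analytic near a closed ball is definable on that ball. We use freely cell decomposition, definable choice and uniform finiteness [7].

**Definition 3.** *Let $U=\{x\in\Omega:G(x)\neq0\}$ and $0<\varepsilon<1$. An $\varepsilon$-solution is a locally absolutely continuous curve $u$ in $U$ with $\|u'-G(u)\|\le\varepsilon\|G(u)\|$ almost everywhere.*

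**Definition 4.** *A chain of a relation $R$ is a sequence $x_0,\dots,x_N$, $N\ge1$, with all $(x_i,x_{i+1})\in R$. It is a cycle if $x_N=x_0$. The set of pairs $(x_0,x_N)$ is denoted by $R^+$. If $R\subset\mathbb R^n\times\mathbb R^n$, the length of the chain is $\sum\|x_{i+1}-x_i\|$, and for $0<\varepsilon<1/2$ we put*
$$R_\varepsilon=\{(x',y'):\ \|x'-x\|,\ \|y'-y\|\le\varepsilon\|y-x\|\ \text{ for some }(x,y)\in R\}.$$

The known convergence result, recalled only for comparison, is the following.

**Theorem 1** (see [18,22]). *Let $F$ be a strict Lyapunov function satisfying (2), and let $u$ be a bounded global solution. Suppose that $\Theta(|F-F(a)|)\le\|\nabla F\|$ near some $a\in\omega[u]$, where $\Theta$ is continuous, non-decreasing, vanishes only at $0$, and $1/\Theta\in L^1_{loc}([0,\infty))$. Then $u(t)\to a$.*

We shall use two results from o-minimal geometry.

**Theorem 2** (van den Dries and Speissegger [8]). *Let $f:\mathbb R^{d-1}\times\mathbb R\to\mathbb R$ be definable and $\eta>0$. There is a finite definable cover of $\mathbb R^d$ on each set of which*
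$$f(x,t)=a(x)\,|t-\theta(x)|^\lambda\,w(x,t),\qquad |w-1|<\eta,$$
*with $a,\theta,w$ definable and $\lambda\in\mathbb R$.*

**Theorem 3** (L-regular decomposition, Kurdyka and Parusiński [14]). *Every bounded definable subset of $\mathbb R^n$ has a finite definable partition with the following properties. Each piece is a point or, in suitable orthonormal coordinates, the graph of a $C^1$ map with bounded derivative over an open subset of some $\mathbb R^k$. Any two points $x,y$ of a piece are joined in it by a path of length at most $C\|x-y\|$.*

## 3. The main results

### 3.1. Steps that do not depend on the position

Fix a finite set $Q$ of *labels* and a number $b\ge1$. A *state* is a pair $\sigma=(q,\delta)\in\mathcal C=Q\times(0,\infty)$. We call $\delta$ its *scale* and $\log\delta$ its *level*. A *move* is a triple $(\sigma,\sigma',v)$ with $b^{-1}\le\delta'/\delta\le b$, $v\in\mathbb R^n$ and $\|v\|\le b$.

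Let $\mathcal G$ be a set of moves. An *$\eta$-run* of $\mathcal G$ is a non-empty finite sequence of triples $(\sigma_i,\sigma_{i+1},v_i)$. Each triple must have the same labels as some move of $\mathcal G$, and differ from it by at most $\eta$ in both levels and in the vector. The *total* of the run is $\sum\delta_i(1,v_i)\in\mathbb R^{1+n}$. Elements of $\mathbb R^{1+n}$ are written $X=(L,W)$ and represent a length and a displacement.

**Lemma 4.** *Let $(\mathcal G_x)$ be a definable family of sets of moves and $0<\eta\le1/12$. There is a definable family $A_x\subset\mathcal C\times\mathcal C\times\mathbb R^{1+n}$ such that:*

*(i) $A_x$ contains all $(\sigma,\sigma,0)$, and contains $(\sigma,\sigma',\delta(1,v))$ for all $(\sigma,\sigma',v)\in\mathcal G_x$;*

*(ii) if $A_x$ contains $(\sigma,\sigma',X)$ and $(\sigma',\sigma'',X')$, then it contains $(\sigma,\sigma'',X+X')$;*

*(iii) if $(\sigma,\sigma',(L,W))\in A_x$ is not of the form $(\sigma,\sigma,0)$, then $L>0$, $\|W\|\le bL$, and some $\eta$-run of $\mathcal G_x$ from $\sigma$ to $\sigma'$ has its total within $\eta L$ of $(L,W)$.*

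**Proof.**

*Step 1: reduction to invariant sets.* Call $I\subset\mathcal C\times\mathbb R^{1+n}$ *invariant* if $(\sigma,X)\in I$ and $(\sigma,\sigma',v)\in\mathcal G_x$ imply $(\sigma',X+\delta(1,v))\in I$. Say that $I$ has *complexity $N$* if, for each label, it is described by sign conditions on $N$ polynomials of degree at most $N$. We shall find $N$ with the following property.

(⋆) For all $x$, $\sigma_0$ and $L_0>0$, there is an invariant set $I\ni(\sigma_0,0)$ of complexity $N$ such that, whenever $(\sigma,(L_0,W))\in I$, some $\eta$-run from $\sigma_0$ to $\sigma$ has its total within $\eta L_0$ of $(L_0,W)$.

Given (⋆), let $(\sigma,\sigma',X)\in A_x$ mean that every invariant set of complexity $N$ containing $(\sigma,0)$ contains $(\sigma',X)$. This condition is definable, since it quantifies over finitely many coefficients. Property (i) is clear. Property (ii) holds because translations in $X$ preserve invariance and complexity. Property (iii) follows from (⋆) and from the invariance of $\{(\sigma,0)\}\cup\{L>0,\|W\|\le bL\}$, after enlarging $N$ if necessary.

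We now prove (⋆). All constants below are independent of $x,\sigma_0,L_0$. By rescaling we assume $L_0=1$. Our set $I$ will contain $\{L>1\}$ and lie in $\{L\ge0\}$, so we discard the moves with $\delta>1$.

*Step 2: a discrete graph.* Put $\theta=\eta/4$ and $\gamma=\theta/\sqrt5$. Choose finitely many *types* $\tau=(q,q',h_\tau,v_\tau)$, with $h_\tau\in\gamma\mathbb Z$ and $\|v_\tau\|\le b$, such that every move has a type. Here a move has type $\tau$ if its labels are $q,q'$ and
$$|\log(\delta'/\delta)-h_\tau|\le\gamma,\qquad\|v-v_\tau\|\le\gamma .$$
We view the types as the arrows of a directed graph on $Q$. The set $J_\tau$ of levels at which a move of $\mathcal G_x$ of type $\tau$ starts has a bounded number of components.

Let $s_0$ be the level of $\sigma_0$ and $\Lambda=s_0+\beta\mathbb Z$, with $\beta>0$ small. Define a graph with vertex set $Q\times\Lambda$ as follows. There is an edge of type $\tau$ from $(q,s)$ to $(q',s+h)$ whenever
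$$\operatorname{dist}(s,J_\tau)\le\beta,\qquad h\in\beta\mathbb Z,\qquad|h-h_\tau|\le\theta .$$
We call $h$ its *shift*, and let $h^*$ bound all $|h|$. The edge may carry any *increment* $e^sw$ with $\|w-(1,v_\tau)\|\le\theta$. The total of a path is the sum of its increments. Let $\Sigma(\xi)$ be the set of totals of the paths from $\sigma_0$ to the vertex $\xi$, the empty path included.

For a simple cycle of $k$ types, the admissible total shifts are consecutive multiples of $\beta$. The extreme ones tend to $\sum h_\tau\pm k\theta$ as $\beta\to0$, and these limits are non-zero because $\theta/\gamma$ is irrational. So we can fix $\beta$ with $4\beta(1+b)\le\theta$ such that:

(a) every simple cycle of types admits at least two shifts, and admits shifts of both signs if it admits the shift $0$.

The bound on $\beta$ gives two further facts.

(b) Given a move $(\sigma,\sigma',v)\in\mathcal G_x$ and $s,s'\in\Lambda$ within $\beta$ of its two levels, there is an edge from $(q,s)$ to $(q',s')$ with increment $\delta(1,v)$.

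(c) A non-empty path with total $(L,W)$ gives an $\eta$-run, with vectors $v_\tau$, whose total is within $2\theta L$ of $(L,W)$. This remains true if its last level is changed by at most $\beta$.

*Step 3: pumping.* Call *breaks* the levels $0$, $s_0$ and the boundary points of the sets $\{s:\operatorname{dist}(s,J_\tau)\le\beta\}$. Their number is bounded. We claim that there are $K,C$ such that, if $s'\le s$ lie in $\Lambda$ and $J=[s'-K,s+K]$ contains no break, then
$$\text{each of }\Sigma(q,s),\ \Sigma(q,s')\text{ lies in the }Ce^s\text{-neighborhood of the other.} \tag{3}$$

The same set $H$ of types is available at all levels of $J$. Suppose that a walk in $H$ from $p$ to $q$ meets a simple cycle of $H$ that admits a negative shift. By (a), its negative shifts include $-\beta$ or two consecutive multiples of $\beta$. Hence every sufficiently negative multiple of $\beta$ is a sum of them.

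Go from $p$ to the cycle by a simple walk, turn around the cycle with negative shifts, and go to $q$ by a simple walk. For a suitable constant $K_0\in\beta\mathbb Z$ with $K_0>|Q|h^*+\beta$, this gives a path from $(p,t)$ to $(q,t')$ for all $t,t'\in\Lambda$ such that $t'\le t-K_0$ and $[t'-K_0,t+K_0]\subset J$. Its total is $O(e^t)$, since each turn lowers the level by at least $\beta$. Positive shifts give ascending paths in the same way, with total $O(e^{t'})$. We take $K=6K_0$.

Call a label *mixed* if the simple cycles of its strongly connected component in $H$ admit, between them, shifts of both signs. By (a), a non-empty closed walk of total shift $0$ has only mixed labels.

Take a path from $\sigma_0$ to one of the vertices $(q,s),(q,s')$, and let $(q,t')$ be the other vertex. Let $(p,t)$ be the last vertex of the path whose label is mixed or whose level is outside $[s'-3K_0,s+3K_0]$. It exists because $s_0\notin J$, and $t\in[s'-4K_0,s+4K_0]$. The later vertices are distinct, since their labels are not mixed. So the part of the path after $(p,t)$ has total $O(e^s)$. We replace this part as follows.

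* If $p$ is mixed, we ascend to $(p,\max(t,t')+K_0)$ and then descend to $(q,t')$.
* If $p$ is not mixed and $t>s+3K_0$, the removed part descends by more than $|Q|h^*$. It therefore contains a simple cycle with negative shift, and we descend to $(q,t')$.
* If $p$ is not mixed and $t<s'-3K_0$, we ascend in the same way.

The new part has total $O(e^s)$, which proves (3).

*Step 4: a polynomial barrier.* Put $f(\xi,X)=\min\{1,\operatorname{dist}(X,\Sigma(\xi))/\theta\}$, with $f=1$ if $\Sigma(\xi)$ is empty. For an edge from $\xi=(q,s)$ to $\xi'$ with increment $\Delta$,
$$f(\xi',X+\Delta)\le f(\xi,X),\qquad \|\Delta\|\le(b+2)e^s\le2b+4 .$$

Let $D=\{0\le L\le1,\ \|W\|\le bL\}$. Let $\chi$ be a compactly supported 1-Lipschitz function with values in $[0,1]$, equal to $1$ within distance $2b+5$ of $D$. Choose $\varrho$ larger than $\operatorname{diam}(\operatorname{supp}\chi)+2b+4$. Let $k(X)=c_j(1-\|X\|^2/\varrho^2)^{2j}$ be the Landau kernel, normalized to have integral $1$ on $B(0,\varrho)$. Define
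$$P(\xi,X)=\int\chi(Z)f(\xi,Z)\,k(X-Z)\,dZ .$$
For $X\in D$, a change of variables gives
$$P(\xi',X+\Delta)\le\int\chi(Z+\Delta)f(\xi,Z)k(X-Z)\,dZ\le P(\xi,X)+\|\Delta\|\int_{1\le\|Z\|\le\varrho}k .$$
Since $f$ is $1/\theta$-Lipschitz in $X$, we can fix $j$ so large that, for $X\in D$,
$$|P-f|\le\tfrac1{10},\qquad P(\xi',X+\Delta)\le P(\xi,X)+\tfrac1{20}e^s. \tag{4}$$
The polynomials $P(\xi)=P(\xi,\cdot)$ lie in a bounded subset of a fixed finite-dimensional normed space. In the situation of (3), $\|P(q,s)-P(q,s')\|\le Ce^s$.

*Step 5: simplifying the dependence on the level.* Let $[s_-,s_+]$ be a maximal interval of $\Lambda$, possibly infinite, at distance more than $K$ from the breaks. There are boundedly many such intervals, and they cover all but boundedly many levels. If the interval is positive, then $\Sigma$ is empty on it and $P$ does not depend on $s$.

Suppose it is negative and longer than $7M$, where $M>2h^*$ is a large constant. Let $P_q=P(q,s_-)$, understood as a limit if $s_-=-\infty$. Then $P(q,s)=P_q+e^sg(q,s)$ with $\|g\|\le C$. Fix $X\in D$ and an edge inside the interval, with shift $h$ and increment $e^sw$. Taylor's formula gives
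$$e^{-s}\big[P(q',s+h,X+e^sw)-P(q,s,X)\big]=E_s[g]+O(e^s),$$
where
$$E_s[g]=e^{-s}(P_{q'}-P_q)(X)+\langle\nabla P_{q'}(X),w\rangle+e^hg(q',s+h,X)-g(q,s,X).$$
This expansion holds for every $g$ with the same bound.

The same type, shift and $w$ are available at all levels of the interval. So (4) gives $E_t[g]\le\frac1{20}+Ce^t$ whenever $t$ and $t+h$ lie in it. Taking $t$ near $s_-$, or $t\to-\infty$, we obtain $(P_{q'}-P_q)(X)\le Ce^{s_-}$. Consequently,
$$e^{-s}(P_{q'}-P_q)(X)\le e^{-t}(P_{q'}-P_q)(X)+Ce^{s_--s}\qquad\text{for } s\le t .$$
Let $\bar g(q)$ be the mean of $g(q,t)$ over $t\in\Lambda\cap[s_+-2M,s_+-M]$. Shifting this window by $h$ changes the mean by $O(1/M)$. Averaging over $t$, we get
$$E_s[\bar g]\le\tfrac1{20}+C\,(e^{-M}+M^{-1}+e^{s_--s})\qquad\text{for }s\le s_+-2M .$$

Let $\phi$ be $1/M$-Lipschitz with values in $[0,1]$, equal to $1$ on $[s_-+2M,s_+-4M]$ and to $0$ outside $[s_-+M,s_+-3M]$. Replace $g$ by $\tilde g=(1-\phi)g+\phi\bar g$. Since $E_s$ is affine,
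$$E_s[\tilde g]\le(1-\phi(s))E_s[g]+\phi(s)E_s[\bar g]+C/M .$$
Make this replacement on each of the long negative intervals. For $M$ large, the resulting function $\tilde P$ satisfies, for $X\in D$ and all edges,
$$|\tilde P-f|\le\tfrac15,\qquad \tilde P(\xi',X+\Delta)\le\tilde P(\xi,X)+\tfrac1{10}e^s .$$

Extend $\tilde P$ to all states by affine interpolation in $\delta=e^s$ between consecutive levels of $\Lambda$. It is then polynomial of bounded degree in $X$, and piecewise affine in $\delta$ with boundedly many pieces. By (b), every move satisfies $\tilde P(\sigma',X+\delta(1,v))\le\tilde P(\sigma,X)+\delta/5$ for $X\in D$. Therefore
$$I=\{L>1\}\cup\{(\sigma,X):X\in D,\ \tilde P(\sigma,X)\le(1+L)/5\}$$
is invariant, has bounded complexity and contains $(\sigma_0,0)$.

If $(\sigma,X)\in I$ and $L=1$, then $f(\xi,X)\le3/5$ at a vertex $\xi$ that has the label of $\sigma$ and a level within $\beta$ of that of $\sigma$. So some path to $\xi$, necessarily non-empty, has its total within $\theta$ of $X$. Now (c) gives (⋆). □

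We call $\sigma=(q,\delta)$ *recurrent for $A_x$* if $A_x$ contains some $(\sigma,(q,\delta'),(L,W))$ with $L>0$ and $|\log(\delta'/\delta)|\le\eta$. This condition is definable.

**Lemma 5.** *There is $C_0=C_0(Q,b,\eta)$ with the following properties.*

*(i) Let $\mathcal G$ be a set of moves starting at scales at most $m$. Let $\sigma_t$, $0\le t\le1$, be a continuous path of states, each recurrent for some $A_{x_t}$ with $\mathcal G_{x_t}\subset\mathcal G$. Then there is a $4\eta$-run of $\mathcal G$ from $\sigma_0$ to $\sigma_1$ whose total has norm at most $C_0m$.*

*(ii) Suppose the moves of $\mathcal G_x$ start at scales at most $m(x)$, with $m$ definable. Then there is a definable family $p_x:\mathcal C\to[0,C_0m(x)]$ such that $p_x(\sigma)\ge p_x(\sigma')+\delta$ for every $(\sigma,\sigma',v)\in\mathcal G_x$ with $\sigma$ not recurrent for $A_x$.*

**Proof.** (i) Apply Lemma 4(iii) and change the last state of the run. This shows that $\sigma_t$ is joined by a $3\eta$-run to every state with the same label whose level is within $\eta$ of its own. By uniform continuity, a $3\eta$-run joins $\sigma_0$ to $\sigma_1$. Round its interior levels to $\eta\mathbb Z$ and erase loops. The interior states are now distinct and have scales at most $2m$, so their scales have sum $O(m)$.

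(ii) Let $\mathcal N(\sigma)$ be the set of states of scale at most $2m(x)$ that have the same label as, and a level at distance less than $\eta/2$ from, some $\sigma''$ with $(\sigma,\sigma'',X)\in A_x$ for some $X$. Let $\eta\,p_x(\sigma)$ be the Lebesgue measure of $\mathcal N(\sigma)$ in the variable $\delta$, summed over the labels. It is definable because $\mathcal N(\sigma)$ consists of boundedly many intervals.

For a move we have $\mathcal N(\sigma')\subset\mathcal N(\sigma)$. If $\sigma$ is not recurrent, the difference contains $\{q\}\times(e^{-\eta/2}\delta,e^{\eta/2}\delta)$, whose measure is at least $\eta\delta$. □

### 3.2. Induction on the dimension

**Lemma 6.** *Let $f_1,\dots,f_k$ be positive definable functions on a bounded open set $O\subset\mathbb R^d$, and let $\eta>0$. There are $c\in(0,1)$ and a closed definable set $Z\supset\partial O$ of dimension less than $d$ such that $|\log(f_j(y)/f_j(x))|\le\eta$ whenever $x\in O$ and $\|y-x\|\le c\operatorname{dist}(x,Z)$.*

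**Proof.** Apply Theorem 2, with a tolerance small compared with $\eta/d$, to each $f_j$ (extended by $0$) and each choice of the last coordinate. Let $Z$ be the closure of the union of $\partial O$, the boundaries of the covering sets and the graphs of the functions $\theta$.

Consider a segment that starts at $x\notin Z$, is parallel to an axis, and has length at most $c'\operatorname{dist}(x,Z)$ with $c'<1$. It stays in one set of the corresponding cover. Along it $a$ is constant and $|t-\theta|$ changes by a factor in $[1-c',1+c']$. It remains to join $x$ to $y$ by $d$ such segments. □

A *configuration* is a triple $\xi=(q,x,\delta)$, consisting of a state $(q,\delta)$ and a *position* $x\in\mathbb R^n$. Configurations with the same label carry the hyperbolic distance $d_H$ of the metric $(\|dx\|^2+d\delta^2)/\delta^2$. Different labels are at infinite distance.

A *system* is a definable relation $\mathcal R$ on configurations, whose elements are called *steps*. We require that the positions and scales used are bounded and that, for some $b$, the *shape*
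$$\big((q,\delta),\,(q',\delta'),\,(x'-x)/\delta\big)$$
of every step is a move. The length of a chain $\xi_0,\dots,\xi_N$ is $\sum_{i<N}\delta_i$. An *$\varepsilon$-chain* is a sequence $\xi_0,\dots,\xi_N$, $N\ge1$, in which each consecutive pair is within $d_H$-distance $\varepsilon$ of a step at both ends.

**Lemma 7.** *Let $\mathcal R$ be a system and $\varepsilon,\ell>0$.*

*(i) There is a definable transitive relation $\mathcal T\supset\mathcal R$, each pair of which is joined by an $\varepsilon$-chain.*

*(ii) The chains of length at least $\ell$ can be given finitely many colors so that, for any two chains of the same color, an $\varepsilon$-chain leads from the first point of either one to the last point of the other.*

**Proof.** We argue by induction on the dimension $d$ of the set $S$ of positions used.

*Step 1: changes of configurations.* Let $\iota$ be a definable scale-preserving map into another space of configurations, such that $\iota\mathcal R$ is a system. Suppose there is a Lipschitz map $\psi$ back with $d_H(\psi\iota\xi,\xi)\le\varepsilon/4$. If $\varepsilon'$ is small, applying $\psi$ and restoring the two ends turns an $\varepsilon'$-chain of $\iota\mathcal R$ from $\iota\xi$ to $\iota\xi'$ into an $\varepsilon$-chain from $\xi$ to $\xi'$. So the lemma for $\iota\mathcal R$ implies the lemma for $\mathcal R$ and $\varepsilon$.

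This has two consequences. First, we may refine the labels by any finite definable partition.

Second, the lemma in dimension less than $d$ extends to systems whose configurations satisfy $\operatorname{dist}(x,S')\le C\delta$, where $S'$ is closed, definable and of dimension less than $d$. Indeed, choose definably a point $z\in S'$ nearest to $x$, and a vector $w$ from a fixed finite set within $\varepsilon/4$ of $(x-z)/\delta$. Then put $\iota(q,x,\delta)=((q,w),z,\delta)$ and $\psi((q,w),z,\delta)=(q,z+\delta w,\delta)$.

*Step 2: the case $d=0$.* We may assume that the label determines the position. Apply Lemma 4 to the set of all shapes, with $4\eta\le\varepsilon$. The elements of $A$ with $L>0$ give (i).

For (ii), choose $\delta_0>0$ with $|Q|\delta_0/(1-e^{-\eta})<\ell$, and consider a chain of length at least $\ell$. If one of its steps starts at a scale $\delta\ge\delta_0$, mark this configuration and use its label and $\lfloor\eta^{-1}\log\delta\rfloor$ as the color. Otherwise two of its steps start with the same label at levels within $\eta$ of each other. The earlier state is then recurrent. Mark it, and use its connected component in the definable set of recurrent states as the color.

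Two chains of the same color can be spliced at their marks. This is direct in the first case and uses Lemma 5(i) in the second.

*Step 3: local homogeneity.* Let $d\ge1$. By Theorem 3 and Step 1, we may assume that the positions used with the label $q$ lie in a definable set $M_q\subset S$ of one of two kinds. Either $\dim M_q<d$, or $M_q$ is the graph of a $C^1$ map $\varphi_q$ with bounded derivative over an open set $O_q\subset\mathbb R^d$. In the second case $\bar z\in O_q$ denotes the projection of $z\in M_q$. From now on we consider only configurations with $x\in M_q$.

We shall choose a large constant $K\ge40b$ and small constants $\eta,\kappa,\mu,\varepsilon'$, in this order. In this step, the constants in $O(\cdot)$ depend on none of them.

Sort the shapes into finitely many definable classes, in each of which the labels are fixed while $\log(\delta'/\delta)$ and $v$ vary by at most $\eta$. Take a cell decomposition of $O_q\times(0,\infty)$ compatible with the sets of pairs $(\bar x,\delta)$ at which a step of a given class starts. Over each open cell of $O_q$, apply Lemma 6, with a sufficiently small tolerance, to the positive functions bounding the cells and to the entries of $D\varphi_q$ plus a large constant. Let $Z_q$ be the union of the resulting sets. It contains $\partial O_q$ and the cells of lower dimension.

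Let $S'$ be the closure of the union of the $M_q$ of dimension less than $d$, the sets $\overline{M_q}\setminus M_q$, and the parts of the graphs lying over the $Z_q$. Then $\dim S'<d$. Lifting a segment to the graph shows that $\operatorname{dist}(z,S')=O(\operatorname{dist}(\bar z,Z_q))$ for $z\in M_q$. Put
$$r(x)=\kappa\operatorname{dist}(x,S').$$
For $\kappa$ small, we have $\kappa K\le1/2$ and $r\le\ell/12$ on $S$, and the following holds for $x\in S\setminus S'$ and $r=r(x)$.

(H) We have $r/2\le r(y)\le2r$ for $y\in B(x,Kr)$. If $z\in M_q\cap B(x,Kr)$, then $\dim M_q=d$, the ball $B(\bar z,2Kr)$ lies in $O_q$, and $D\varphi_q$ varies on it by at most $\eta$. If a step starts with label $q$ over one point of this ball, then over any other point of it there starts a step of the same class, at a level differing by at most $\eta$.

Call a configuration *low* if $\delta<\mu r(x)$, where $\mu\le1/4$. For $x\in S\setminus S'$, let $\mathcal G_x$ be the set of shapes of the steps starting at low configurations with position within $3br(x)$ of $x$. Define $\widehat{\mathcal G}_x$ in the same way with $30br(x)$. All these moves start at scales at most $2\mu r(x)$. We claim that runs can be realized by chains.

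(R1) Let $\zeta,\xi$ have states $\sigma,\sigma'$ and positions $x,y$, and let $0<L\le3r(x)$. If a $4\eta$-run of $\widehat{\mathcal G}_x$ from $\sigma$ to $\sigma'$ has its total within $3\eta L$ of $(L,y-x)$, then an $\varepsilon/2$-chain leads from $\zeta$ to $\xi$.

Let the run have states $(q_i,\delta_i)$, $0\le i\le N$, vectors $v_i$ and total $(L',W)$. Put
$$w=\frac{y-x-W}{L'},\qquad y_i=x+\sum_{j<i}\delta_j(v_j+w).$$
Then $\|w\|\le4\eta$, $y_0=x$, $y_N=y$ and $\|y_i-x\|\le8br$.

For each label $q$ of the run there is a point $z_q\in M_q\cap B(x,31br)$. Choose a linear map $\pi:\mathbb R^n\to\mathbb R^d$ of norm $1$ with $\|\pi v\|\ge c_1\|v\|$ on all the tangent spaces $T_{z_q}M_q$. A generic map is injective on each of them, so by compactness of the Grassmannian $c_1>0$ can be taken to depend only on $n$ and $|Q|$.

Let $\eta\le c_1/2$. By (H) and the inverse function theorem, $\pi$ is injective on the part of $M_q$ over $B(\bar z_q,2Kr)$. Its inverse is $O(1)$-Lipschitz, and its image contains $B(\pi z_q,c_1Kr)$. This part of $M_q$ contains $M_q\cap B(x,Kr)$. So, for $K$ large, there are points $x_i\in M_{q_i}\cap B(x,Kr/2)$ with $\pi x_i=\pi y_i$. By injectivity, $x_0=x$ and $x_N=y$.

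By (H) again, there is a step from $(q_i,x_i,\tilde\delta)$ to some $(q_{i+1},\tilde x,\tilde\delta')$ with
$$\log(\tilde\delta/\delta_i)=O(\eta),\qquad\log(\tilde\delta'/\delta_{i+1})=O(\eta),\qquad\tilde x-x_i-\delta_iv_i=O(\eta\delta_i).$$
We have $\tilde x\in M_{q_{i+1}}\cap B(x,Kr)$ and $\pi\tilde x-\pi x_{i+1}=O(\eta\delta_i)$. Hence $\tilde x-x_{i+1}=O(\eta\delta_i)$. The configurations $(q_i,x_i,\delta_i)$ thus form an $O(\eta)$-chain, and (R1) holds for $\eta$ small.

*Step 4: a system of long steps.* Apply Lemmas 4 and 5 to $(\mathcal G_x)$ with $m(x)=2\mu r(x)$, and choose $\mu$ with $2C_0\mu\le\eta$. Let $\zeta,\xi$ have states $\sigma,\sigma'$ and positions $x,y$. We call $(\zeta,\xi,L)$ a *link* if
$$\zeta\text{ is low},\qquad0<L\le3r(x),\qquad(\sigma,\sigma',(L,y-x))\in A_x .$$
In that case $\|y-x\|\le3br(x)$, and (R1) gives an $\varepsilon/2$-chain from $\zeta$ to $\xi$.

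Let $Y_1$ be the set of configurations with $\delta\ge\mu r(x)/(2b)$. It contains the configurations that are not low. It also contains the ends of the steps starting from them, because $r(x')\le r(x)+\kappa b\delta\le2\delta/\mu$ for such a step. A *long step* is a pair $(\zeta,\xi)$ of one of three kinds:

1. a step with $\zeta$ not low;
2. the ends of a link with $\xi\in Y_1$;
3. the ends of a link with $\xi\notin Y_1$, $L\ge r(x)$ and $\sigma'$ recurrent for $A_x$.

Let $Y_2$ be the definable set of the endpoints $\xi$ in kind 3, and let $Y=Y_1\cup Y_2$. Decompose $Y_2$ into cells with $\delta$ as the last variable, and apply Theorem 3 to their bases. This partitions $Y_2$ into finitely many pieces. Two points of a piece, with positions $y,y^*$, are joined in it by a path whose positions stay within $C\|y^*-y\|$ of $y$.

Take the pieces as new labels. Define $\iota$ on $Y$ by $\iota\xi=\xi$ on $Y_1$, and by $\iota(q,y,\delta)=(j,y,r(y))$ on the $j$-th piece. For $\varepsilon'\le\varepsilon/8$ small enough we claim:

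(R2) If $(\zeta,\xi)$ is a long step, $\xi^*\in Y$ and $d_H(\iota\xi,\iota\xi^*)\le2\varepsilon'$, then a $3\varepsilon/4$-chain leads from $\zeta$ to $\xi^*$.

If $\xi\in Y_1$, then $\xi^*\in Y_1$, and we move the last point of an $\varepsilon/2$-chain.

Otherwise $\xi$ and $\xi^*$ lie in the same piece. Write $r=r(x)$. For $\varepsilon'$ small we have $\|y^*-y\|\le\eta r$, and $\xi$ is joined to $\xi^*$ by a path $\xi_t$ in $Y_2$ with positions within $r$ of $y$. Each $\xi_t$ ends a link of kind 3 starting at some position $x_t$. By (H), $r(x_t)\le4r$. Since $3b+1+24b\le30b$, it follows that $\mathcal G_{x_t}\subset\widehat{\mathcal G}_x$.

Lemma 5(i) now joins the state of $\xi$ to that of $\xi^*$ by a $4\eta$-run of $\widehat{\mathcal G}_x$ whose total has norm at most $\eta r\le\eta L$. Append it to the run that Lemma 4(iii) gives for the link. The resulting total is within $3\eta L$ of $(L,y^*-x)$, so (R1) proves (R2).

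Let $\mathcal R'$ consist of the pairs $(\iota\zeta,\iota\xi)$, for all long steps with $\zeta\in Y$. For kinds 2 and 3, both scales lie in $[\mu r(x)/(4b),4br(x)]$ and the displacement is at most $3br(x)$. So $\mathcal R'$ is a system. Its configurations satisfy $\operatorname{dist}(x,S')\le C\delta$. By Step 1 and the induction hypothesis, the lemma holds for $\mathcal R'$. Moreover:

(R3) Let $\zeta,\xi\in Y$, and suppose that an $\varepsilon'$-chain of $\mathcal R'$ leads from $\iota\zeta$ to $\iota\xi$. If $(\xi_0,\zeta)$ is a long step, or if $\xi_0=\zeta\in Y_1$, then an $\varepsilon$-chain of $\mathcal R$ leads from $\xi_0$ to $\xi$.

Indeed, there are long steps $(\zeta_i,\xi_i)$, $1\le i\le N$, with $d_H(\iota\zeta,\iota\zeta_1)\le\varepsilon'$ and $d_H(\iota\xi_i,\iota\zeta_{i+1})\le2\varepsilon'$, where $\zeta_{N+1}=\xi$. By (R2), a $3\varepsilon/4$-chain leads from $\zeta_1$ to $\xi$. In the first case we apply (R2) once more. In the second we move the first point.

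*Step 5: conclusion.* Call a link *good* if $L+p_x(\sigma')\le3r(x)$. Recall that $0\le p_x\le r(x)$. We need two facts.

(F1) A step starting at a low configuration of scale $\delta$ is a good link, with $L=\delta$.

(F2) If $(\zeta,\xi,L)$ is a good link that is not of kind 2 or 3, and $(\xi,\xi')$ is a step starting at scale $\delta$, then $(\zeta,\xi',L+\delta)$ is a good link.

The first is immediate. In the second, $\xi$ is low, so the shape of the step lies in $\mathcal G_x$ and $\delta\le r(x)$. If $L<r(x)$, the required inequality is clear. If $L\ge r(x)$, the state of $\xi$ is not recurrent, and Lemma 5(ii) applies.

We prove (i). Let $\mathcal T'$ be given by (i) for $\mathcal R'$ and $\varepsilon'$. The *bases* of a configuration $\xi_0$ are $\xi_0$ itself, the endpoints $\zeta_0$ of the long steps from $\xi_0$, and all $\zeta\in Y$ with $(\iota\zeta_0,\iota\zeta)\in\mathcal T'$ for such a $\zeta_0$. A long step from a base ends at a base.

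Let $E(\xi_0)$ consist of the bases and of the endpoints of the good links starting at bases. These sets form a definable family. By (F1) and (F2), each is invariant under steps. By (R1) and (R3), every element of $E(\xi_0)$ other than $\xi_0$ is reached from $\xi_0$ by an $\varepsilon$-chain.

Let $(\xi,\xi'')\in\mathcal T$ mean that, for some step $(\xi,\xi')$, every set $E(\xi_0)$ containing $\xi'$ contains $\xi''$. This relation is definable, contains $\mathcal R$, and is transitive by invariance. Since $\xi''\in E(\xi')$, an $\varepsilon$-chain leads from $\xi$ to $\xi''$.

We prove (ii). By (F1) and (F2), every chain can be cut into consecutive long steps, possibly followed by one final link. Each piece that is a link has length $L\le3r(x)\le\ell/4$.

Given a chain of length at least $\ell$, omit the final link, and omit the first piece if it starts at a low configuration. The remaining long steps start in $Y$ and cover a length at least $\ell/2$. Their images under $\iota$ form a chain of $\mathcal R'$ of length at least $\mu\ell/(12b)$. Give the original chain the color of this chain, provided by (ii) for $\mathcal R'$ and $\varepsilon'$.

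For two chains of the same color, (R3) leads from the first point of one to the end of the last long step of the other. From there we follow the second chain to its end. □

### 3.3. Relations and discrete time

**Theorem 8 (Robust reachability).** *Let $R\subset\mathbb R^n\times\mathbb R^n$ be bounded, definable and disjoint from the diagonal. Let $0<\varepsilon<1/2$ and $\ell>0$.*

*(i) There is a definable transitive relation $T$ with $R\subset T\subset(R_\varepsilon)^+$.*

*(ii) The chains of $R$ of length at least $\ell$ can be given finitely many colors so that, for any two of the same color, a chain of $R_\varepsilon$ leads from the first point of either one to the last point of the other.*

**Proof.** Let $B$ be a ball with $R\subset B\times B$. Consider the system with labels $\uparrow,\downarrow$, positions in $B$, scales at most $\operatorname{diam}B$, and the following steps, where $2\le\lambda\le4$:

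1. $(\uparrow,x,\delta)\to(\uparrow,x,\lambda\delta)$;
2. $(\downarrow,x,\lambda\delta)\to(\downarrow,x,\delta)$;
3. $(\downarrow,x,\delta)\to(\uparrow,x,\delta)$;
4. $(\uparrow,x,\|y-x\|)\to(\downarrow,y,\|y-x\|)$ for $(x,y)\in R$.

Any $(\downarrow,x,\delta)$ is joined by a chain to any $(\uparrow,x,\delta')$. Hence a chain of $R$ from $x$ to $y$ lifts to a chain, at least as long, from some $(\uparrow,x,\delta)$ to some $(\downarrow,y,\delta')$.

Conversely, take an $\varepsilon'$-chain from $(\uparrow,x,\delta)$ to $(\downarrow,y,\delta')$, and cut it before each step of the third kind. Each piece contains exactly one step of the fourth kind, coming from a pair $(x_j,y_j)\in R$. The scales grow geometrically up to this step and decay geometrically after it. Every other step moves the position by $O(\varepsilon')$ times its scale. So the first and last positions of the piece are within $O(\varepsilon')\|y_j-x_j\|$ of $x_j$ and $y_j$. For $\varepsilon'$ small, we get $(x,y)\in(R_\varepsilon)^+$.

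Now apply Lemma 7 with $\varepsilon'$. For (i), let $T$ consist of the pairs $(x,y)\in B\times B$ such that $\mathcal T$ relates $(\uparrow,x,\delta)$ to $(\downarrow,y,\delta')$ for some $\delta,\delta'\le\operatorname{diam}B$. For (ii), color each chain by its lift. □

**Theorem 9 (Discrete time).** *Let $R\subset\mathbb R^n\times\mathbb R^n$ be bounded, definable and disjoint from the diagonal. The following are equivalent.*

*(a) For some $\varepsilon$, the relation $R_\varepsilon$ has no cycle.*

*(b) For some $\varepsilon$, every infinite sequence with $(x_k,x_{k+1})\in R_\varepsilon$ converges.*

*(c) For some $\varepsilon$, there is a bounded definable $V:\mathbb R^n\to\mathbb R$ such that*
$$V(x)-V(y)\ge\|y-x\|\qquad\text{for all }(x,y)\in R_\varepsilon. \tag{5}$$

**Proof.** The implications (c)⇒(b)⇒(a) are clear. Assume (a). Since $(R_{\varepsilon/4})_{\varepsilon/4}\subset R_\varepsilon$, the relation $R_{\varepsilon/4}$ also satisfies (a). It is therefore enough to obtain (5) on $R$ itself, and then to apply this result to $R_{\varepsilon/4}$.

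Apply Theorem 8(ii) to $R_{\varepsilon/4}$, with tolerance $\varepsilon/4$ and $\ell=1$. The steps are bounded, so a sufficiently long chain contains two disjoint subchains of length at least $1$ with the same color. Joining the beginning of the later one to the end of the earlier one would give a cycle of $R_\varepsilon$. So the chains of $R_{\varepsilon/4}$ have length at most some $L^*$.

Next apply Theorem 8(i), with tolerance $\varepsilon/8$, to the relation
$$\widehat R=\{((x,t),(y,t+\|y-x\|)):(x,y)\in R,\ 0\le t\le2L^*\}$$
on $\mathbb R^{n+1}$. Let $I$ be the union of $\mathbb R^n\times\{0\}$ and of its successors under the resulting relation $T$. The set $I$ is definable and invariant under $\widehat R$.

A pair in $\widehat R_{\varepsilon/8}$ projects to a pair $(x',y')\in R_{\varepsilon/4}$, and increases $t$ by an amount in $(0,2\|y'-x'\|]$. Hence $0\le t\le2L^*$ on $I$. The function $V(x)=-\sup\{t:(x,t)\in I\}$ has the required properties. □

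**Remark.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be definable and locally Lipschitz, and let $R$ be its graph over a ball, with the fixed points removed. For small $\varepsilon$, pairs in $R_\varepsilon$ satisfy $\|y-\Phi(x)\|\le O(\varepsilon)\|\Phi(x)-x\|$. So every bounded orbit of $\Phi$ has finite length, unless the iteration has non-constant cycles with arbitrarily small relative errors.

### 3.4. Differential equations

**Theorem 10 (Converse Lyapunov theorem).** *Let $\Omega$ be bounded and open, let $G:\Omega\to\mathbb R^n$ be continuous and definable, and let $U=\{G\ne0\}$. The following are equivalent.*

*(a) For some $\varepsilon$, there is no periodic $\varepsilon$-solution.*

*(b) For some $\varepsilon$, every $\varepsilon$-solution on $[0,\infty)$ converges in $\mathbb R^n$.*

*(c) For some $\varepsilon$, the lengths of all $\varepsilon$-solutions are bounded by one constant.*

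*(d) The angle condition holds on $U$ for some $F\in C^1(U)$ without critical points.*

*(e) The angle condition holds on $U$ for some bounded definable $V\in C^1(U)$ with $\|\nabla V\|\ge1$.*

**Proof.** If (2) holds and $\varepsilon<\alpha$, then along an $\varepsilon$-solution
$$-(F\circ u)'\ge(\alpha-\varepsilon)\|G(u)\|\,\|\nabla F(u)\|\ge\frac{\alpha-\varepsilon}{1+\varepsilon}\,\|u'\|\,\|\nabla F(u)\|. \tag{6}$$
This gives (d)⇒(a) and (e)⇒(c). The implications (e)⇒(d) and (c)⇒(b)⇒(a) are clear. It remains to prove (a)⇒(e).

Put $\nu=G/\|G\|$ and $\gamma=\varepsilon/20$. For $x\in U$, let $\rho_0(x)$ be the supremum of the $t\le1$ such that $B(x,t)\subset U$ and $\nu$ has oscillation at most $\gamma$ on $B(x,t)$. Put $\rho_0=0$ outside $U$. This function is definable, 1-Lipschitz and positive on $U$.

There is a definable $C^2$ function $\phi$ on $\mathbb R^n$ with zero set $\mathbb R^n\setminus U$, and polynomial boundedness gives $\phi^{2N}\le C\rho_0$ for some $N$; see [7, Section 4] for both facts. A small multiple $\rho$ of $\phi^{2N}$ then satisfies
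$$0<\rho\le\rho_0/3\ \text{ on }U,\qquad\|\nabla\rho\|\le\gamma,\qquad\|D^2\rho\|\le1 .$$
Define
$$R=\{(x,x+tv):x\in U,\ 0<t\le\rho(x),\ \|v-\nu(x)\|\le7\gamma\}. \tag{7}$$
Here $1/2\le\|v\|\le2$. If $(x',y')\in R_\gamma$ comes from $(x,x+tv)$, then the segment $[x',y']$ lies in $B(x,\rho_0(x))$, and $\|(y'-x')/t-\nu\|\le12\gamma\le\varepsilon$ on it. So this segment is traced in finite time by an $\varepsilon$-solution.

By (a), $R_\gamma$ has no cycle. Theorem 9 gives a bounded definable function $V_0$ with
$$V_0(x+tv)\le V_0(x)-t/2\qquad\text{for }0<t\le\rho(x),\ \|v-\nu(x)\|\le7\gamma. \tag{8}$$

We smooth $V_0$ by a version with variable radius of the regularization of Lasry and Lions [16]. For $x\in U$, let
$$V_1(x)=\inf_{\|w\|\le1}\big\{V_0(x+\rho(x)w)+M_1\|w\|^2\big\},\qquad V_2(x)=\sup_{\|w\|\le1}\big\{V_1(x+\rho(x)w)-M_2\|w\|^2\big\}.$$
These functions are bounded and definable. The map $x\mapsto x+\rho(x)w$ changes a displacement $tv$ into $tv'$ with $\|v'-v\|\le2\gamma$. It changes $\nu$ by at most $\gamma$, and $\rho$ by a factor at most $2$. Hence (8) holds for $V_1$ with $(\rho/2,4\gamma)$ in place of $(\rho,7\gamma)$, and for $V_2$ with $(\rho/4,\gamma)$.

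Take $M_1>16\operatorname{osc}V_0$, so that only $\|w\|<1/4$ matters in the infimum. For $x_0\in U$ and $x\in B(x_0,\rho(x_0)/4)$ we then have
$$V_1(x)=\inf_{\|y-x_0\|\le3\rho(x_0)/5}\Big\{V_0(y)+M_1\frac{\|y-x\|^2}{\rho(x)^2}\Big\}.$$
The functions of $x$ in braces have Hessians bounded by $CM_1/\rho(x_0)^2$. Therefore $V_1$ is continuous, and $w\mapsto V_1(x_0+\rho(x_0)w)-CM_1\|w\|^2$ is concave on $\|w\|<1/4$, with $C$ independent of $x_0$.

For $M_2$ large, the supremum defining $V_2(x_0)$ is attained only in $\|w\|\le1/8$, and hence at a unique point by strict concavity. Near $x_0$, the value $V_2(x)$ is the maximum of $V_1(y)-M_2\|y-x\|^2/\rho(x)^2$ over a fixed compact ball, with a unique maximizer. By Danskin's theorem, $V_2\in C^1(U)$.

Letting $t\to0$ in the inequality for $V_2$, we obtain $\langle\nabla V_2,v\rangle\le-1/2$ whenever $\|v-\nu\|\le\gamma$. That is,
$$\langle\nu,-\nabla V_2\rangle\ge\tfrac12+\gamma\|\nabla V_2\| .$$
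So $V=2V_2$ satisfies (e). □

We can now remove the Kurdyka-Łojasiewicz inequality from Theorem 1 when $G$ is analytic.

**Theorem 11 (Convergence result).** *Let $G$ be continuous on an open set $\Omega$, and let $F\in C^1(\Omega)$ be a strict Lyapunov function for (1). Let $u$ be a global solution and $a\in\omega[u]$. Assume that, on some ball centered at $a$, the field $G$ is real analytic or definable, and the angle condition (2) holds. Then*
$$\int_0^\infty\|u'(t)\|\,dt<\infty,\qquad\lim_{t\to\infty}u(t)=a,\qquad G(a)=0 .$$

**Proof.** After shrinking the ball $B$, we may assume that $G|_B$ is definable. By strictness, $\nabla F\ne0$ wherever $G\ne0$. If $G(u(t_0))=0$ for some $t_0$, then $u$ is constant from $t_0$ on and there is nothing to prove. So assume that $G(u(t))\ne0$ for all $t$.

Fix $\varepsilon<\min(\alpha,1)$, and let $\gamma$ and $R$ be as in (7) for $G|_B$. Every pair in $R_\gamma$ is joined by an $\varepsilon$-solution. By (6), $F$ decreases strictly along the chains of $R_\gamma$.

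Suppose that $u$ does not converge to $a$. Then there are $\ell>0$ and times $t_1<t_1'<t_2<t_2'<\cdots$ such that $u([t_k,t_k'])\subset B$ and $\|u(t_k')-u(t_k)\|\ge\ell$. A sufficiently fine subdivision of $[t_k,t_k']$ gives a chain of $R$ from $u(t_k)$ to $u(t_k')$, of length at least $\ell$.

By Theorem 8(ii), there are $j<k$ such that a chain of $R_\gamma$ leads from $u(t_k)$ to $u(t_j')$. Then $F(u(t_k))>F(u(t_j'))$, which is impossible since $t_j'<t_k$.

Thus $u(t)\to a$, and $u$ eventually stays in $B$. The implication (d)⇒(c) of Theorem 10 shows that $u'$ is integrable. Since $u'(t)\to G(a)$, we get $G(a)=0$. □

**Remarks.**

1. Neither local hypothesis of Theorem 11 can be omitted. The example of [20] is a $C^\infty$ gradient, so it satisfies (2) with $\alpha=1$. On the other hand, put $x^\perp=(-x_2,x_1)$ and $w=1-\|x\|^2$ in the plane. The polynomial field $G=w^3x+wx^\perp$ has the strict Lyapunov function $w^2$. Along solutions in the punctured unit disc, the angular velocity $w$ is of order $t^{-1/2}$, so these solutions do not converge.

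2. The function $V$ of Theorem 10 need not extend continuously to the equilibria. The field $G=x_2^2\,x^\perp$ on the unit disc satisfies (d), with $F$ equal to minus the polar angle on each open half-disc. A continuous extension of $V$ would decrease strictly around a circle.

3. The angle condition is needed on a neighborhood of $a$, and not only along the solution as in the weak angle condition of [22]. We obtain no rate of convergence. Polynomial boundedness is used in Lemma 6 and in the choice of $\rho$; we do not know whether the results hold in every o-minimal structure.
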